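# Sharp accuracy limits for matrix-less eigenvalue extrapolation of Hessenberg Toeplitz matrices with a power singularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix-less algorithms predict the eigenvalues of a large Toeplitz matrix from those of its small sections. We determine how accurate such a prediction can be for the generating functions $t^{-1}(1-t)^{\alpha}f(t)$, $0<\alpha<1$. Here $f$ is analytic in a slit disk, has $s\ge1$ bounded derivatives, and ranges, with $f(0)$ fixed, over a small ball around a function giving a nondegenerate univalent symbol. Suppose that the only further information on $f$ consists of the spectra of the sections of size at most $N$, known with relative error $e^{-d}$, where $N$ is large and $d\ge C_0\log N$. Then the best worst-case relative error for the spectrum at any size $n>N$ lies between $cL^{-s}e^{-CL/n}$ and $CL^{-s}e^{-cL/n}$, where $L=N\min\{N,d\}$.

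For a fixed extreme eigenvalue and large $n$, the extrapolation of Bogoya, Grudsky, and Serra-Capizzano with a fixed number of levels has worst-case error at least $cN^{-s}$ on this class. For the same eigenvalue we give an explicit linear scheme, with cost independent of $n$, that attains the upper bound above. With exact data its error is $O(N^{-2s})$. The main tool is a relative perturbation bound for all the eigenvalues, uniform in the size.

**MSC Classes:** Primary 15B05, 65F15. Secondary 65B05, 47B35, 33E12.

## 1. Introduction

Write $\mathbb D$ for the open unit disk and $\mathbb T$ for its boundary. A function $a\in L^1(\mathbb T)$ with Fourier coefficients $a_k$ generates the Toeplitz matrices $T_n(a)\equiv(a_{j-k})_{j,k=0}^{n-1}$. We deal with
$$a_f(t)\equiv\frac1t(1-t)^{\alpha}f(t),\qquad 0<\alpha<1,$$
where the power is the principal one and $f$ is analytic in $\mathbb D$. These matrices are non-Hermitian and lower Hessenberg. The choice $f=1$ gives the shifted Grünwald matrices of fractional calculus.

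Fix $R>1$ and an integer $s\ge1$. For $g$ analytic in the slit disk $\Omega\equiv\{|t|<R\}\setminus[1,R)$, put
$$\|g\|_s\equiv\max_{0\le k\le s}\ \sup_\Omega|g^{(k)}|.$$
When this is finite, $g$ has a limit $g(1)$ at the tip of the slit. We fix a function $f_*$, with $a_*\equiv a_{f_*}$, having two properties:

(i) $\|f_*\|_s<\infty$ and $f_*$ has no zero in $\overline{\mathbb D}$.

(ii) $a_*$ is one-to-one on $\overline{\mathbb D}$, and $a_*'\ne0$ on $\mathbb T\setminus\{1\}$.

For example, $f_*=1$ is admissible. Our class is
$$\mathcal F\equiv\{f:\ f(0)=f_*(0),\ \|f-f_*\|_s\le\eta\},$$
where $\eta>0$ is fixed and sufficiently small. The case $s=2$ is modelled on the hypotheses of [4] and [5, §3].

After the work of Dai, Geary, and Kadanoff [8], asymptotic formulas were proved in [3] for the inner eigenvalues (those away from zero) and in [4] for the extreme ones. Bogoya, Grudsky, and Serra-Capizzano [5] expanded the inner eigenvalues to all orders and conjectured an expansion for the extreme ones. They turned both into extrapolation algorithms of the kind introduced in [10]. Their extreme eigenvalue algorithm uses only $\alpha$ and the eigenvalues of a few small sections, which they precompute with about 300 digits. On the negative side, [1] shows that a regular expansion can fail for a Hermitian symbol, but this does not limit what other procedures can extract from the same data.

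We ask for the best accuracy that any procedure can extract. A list of numbers *approximates a spectrum within* $\varepsilon$ if, after reordering, $|\hat\lambda_j-\lambda_j|\le\varepsilon|\lambda_j|$ for all $j$. By *$(N,d)$-data* for $f$ we mean lists approximating the spectra of $T_1(a_f),\dots,T_N(a_f)$ within $e^{-d}$. Exact data correspond to $d=\infty$. An *algorithm* is an arbitrary map from data to lists of $n$ numbers, and it may depend on $\alpha$ and $\mathcal F$. Let $\mathrm{RE}(n,N,d)$ be the infimum of those $\varepsilon$ for which some algorithm approximates the spectrum of $T_n(a_f)$ within $\varepsilon$, for every $f\in\mathcal F$ and all $(N,d)$-data for $f$.

For large $N$ and $d\ge C_0\log N$, Theorem 2.1 shows that this error is governed by the single number
$$L\equiv N\min\{N,d\}.$$
The error is exponentially small in $L/n$ for $N<n\le L$, and has exact order $L^{-s}$ for $n\ge L$. Thus digits and matrix size can be traded against each other until $d$ reaches $N$, after which more digits do not change the order.

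These are worst-case statements about methods that learn $f$ from precomputed spectra. They do not restrict methods that use a formula for $f$, as the inner algorithm of [5] does. They do apply to the extreme algorithm of [5], and hence to the largest relative error of the global algorithm that contains it.

Several ideas come from elsewhere. Comparing two functions with the same data is the basic device of optimal recovery [12]. Costin and Dunne [6] showed that powers of a conformal map are extremal for continuing a truncated Taylor series, and noise in that method is studied in [7]. A doubling of the convergence exponent occurs for moment series in [2]. Thresholds between sampling and precision, and between accuracy and stability, are known for equispaced samples [9, 13]. Our contours are of the type used in [11], and the splitting of the determinant into a residue and a singular part follows [3]. To our knowledge, minimax bounds for matrix-less eigenvalue algorithms have not been obtained before.

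Section 2 proves the two-sided bound for the whole spectrum. Section 3 treats the extreme eigenvalues: it shows that stable schemes lose half of the optimal order and constructs an optimal scheme. Section 4 lists some open questions.

## 2. The whole spectrum

Let $[t^n]u$ denote the $n$th coefficient of $u$. For $a=a_f$ and $b=ta$, Cramer's rule for the triangular matrix $T_{n+1}(b-\lambda t)$ gives the formula used in [3, 5],
$$\det(\lambda I-T_n(a))=f(0)^{n+1}\beta_n(\lambda),\qquad \beta_n(\lambda)\equiv[t^n]\frac1{b-\lambda t}=[t^{n+1}]\frac1{a-\lambda}.\tag{2.1}$$
We also need the Mittag-Leffler function
$$E(\mu)\equiv E_{\alpha,\alpha}(\mu)=\sum_{r\ge1}\frac{\mu^{r-1}}{\Gamma(\alpha r)}.$$
As we verify below, each zero $\mu$ of $E$ determines, for large $n$, one extreme eigenvalue $\lambda_n^\mu(f)\sim f(1)\mu n^{-\alpha}$.

Positive constants $c,C,\dots$ and the thresholds $n_0,N_0,M_0$ depend only on $\alpha,R,s,f_*,\eta$, and on $\mu$ when a zero is fixed. They may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$.

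**Theorem 2.1.** *Let $0<\alpha<1$, let $f_*$ satisfy (i)–(ii), and let $\eta$ be sufficiently small. There are constants $c,C,C_0,N_0$ such that, for $n>N\ge N_0$ and $C_0\log N\le d\le\infty$,*
$$c\,L^{-s}e^{-CL/n}\le \mathrm{RE}(n,N,d)\le C\,L^{-s}e^{-cL/n},\qquad L=N\min\{N,d\}.$$
*The lower bound remains true if the algorithm has to return only $\lambda_n^\mu(f)$, for any fixed zero $\mu$ of $E$.*

### 2.1. Preliminary results

See [14] for the general theory of the zeros of $E$. We need all of them to be simple, so we include a proof.

**Lemma 2.2.** *For $0<\alpha<1$, the function $E$ has infinitely many zeros. They are nonzero and simple.*

*Proof.* Collapse Hankel's integral $E(\mu)=\frac1{2\pi i}\int e^\zeta(\zeta^\alpha-\mu)^{-1}d\zeta$ onto the negative axis. For $\alpha\pi<\arg\mu\le\pi$ this gives
$$E(\mu)=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\frac{e^{-x}x^\alpha\,dx}{x^{2\alpha}-2\mu x^\alpha\cos\pi\alpha+\mu^2}.$$
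For $\mu=z^\alpha$ with $z>0$, the residue $\alpha^{-1}z^{1-\alpha}e^z$ must be added. So $E>0$ on $\mathbb R$, and $E(\mu)\asymp\mu^{-2}$ as $\mu\to-\infty$. Since $E$ has finite order, Hadamard's theorem yields infinitely many zeros. By symmetry it remains to consider $\mu=\rho^\alpha e^{i\varphi}$ with $\rho>0$ and $0<\varphi<\pi$.

Let $\varphi>\alpha\pi$. The substitution $x=\rho u$ shows that $E(\mu)$ is a nonvanishing factor times
$$\int_0^\infty\frac{e^{-\rho u}}{q(u)}\,du,\qquad q(u)\equiv u^\alpha e^{-i\varphi}+u^{-\alpha}e^{i\varphi}-2\cos\pi\alpha.$$
At a multiple zero this integral and its $\rho$-derivative vanish, so $\int_0^\infty e^{-\rho u}(u-1)q(u)^{-1}du=0$. This is impossible, because $\operatorname{Im}q(u)^{-1}$ has the sign of $u-1$.

Let $\varphi=\alpha\theta$ with $0<\theta\le\pi$, and put $Y(z)\equiv z^{\alpha-1}E(z^\alpha)$. For $z>0$,
$$Y(z)-Y'(z)=\frac{\sin\pi\alpha}\pi\int_0^\infty e^{-zu}\psi(u)\,du,\qquad \psi(u)\equiv\frac{(1+u)u^\alpha}{(u^\alpha-e^{i\pi\alpha})(u^\alpha-e^{-i\pi\alpha})}.$$
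The function $\psi$ is analytic in the lower half-plane and continuous on its closure. It is real on the positive axis and is $O(|u|^{1-\alpha})$ at infinity. For $x>0$,
$$\psi(xe^{-i\pi})=\frac{1-x}{1-x^\alpha}\cdot\frac{x^\alpha}{e^{i\pi\alpha}-x^\alpha e^{-i\pi\alpha}}$$
has negative imaginary part. By the Phragmén–Lindelöf principle, $\operatorname{Im}\psi<0$ for $-\pi\le\arg u<0$. Rotating the ray of integration, we obtain
$$(Y-Y')(\rho e^{i\theta})=\frac{\sin\pi\alpha}{\pi}e^{-i\theta}\int_0^\infty e^{-\rho x}\psi(xe^{-i\theta})\,dx\ne0.$$
Hence $Y$ and $Y'$ do not vanish together. ∎

For small $\kappa>0$ consider the compact sets
$$\Delta_\kappa\equiv\{re^{i\theta}:\ |\theta|\le\pi,\ 0\le r\le e^{\kappa|\theta|}\}\subset\Omega\cup\{1\}.$$
Put $\gamma_1\equiv\partial\Delta_\kappa$, $\gamma_2\equiv\partial\Delta_{2\kappa}$, and $\Delta\equiv\Delta_{3\kappa}$. With $t=e^{-\zeta}$, the set $\Delta_\kappa$ is near $t=1$ the sector $|\arg\zeta|\le\frac\pi2+\arctan\kappa$. It follows that the disk of radius $c|1-t|$ about $t\in\Delta_{j\kappa}$ lies in $\Delta_{(j+1)\kappa}$, for $j=2,3$. Moreover,
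$$|1-xt|\asymp|1-t|+1-x\qquad(t\in\Delta,\ 0\le x\le1),\tag{2.2}$$
$$\int_{\gamma_j}|t|^{-n-2}|1-t|^q\,|dt|\le C_q\,n^{-1-q}\qquad(q>-1).\tag{2.3}$$

**Lemma 2.3.** *If $\kappa$ and then $\eta$ are small enough, the following hold for $f\in\mathcal F$ and $a=a_f$.*

*(a) On $\Delta\setminus\{0,1\}$ we have $|f|\asymp1$, $\ |a'/a|\asymp|t(1-t)|^{-1}$, and $|a''/a'|\le C|t(1-t)|^{-1}$.*

*(b) For each $\lambda\ne0$ there is $\gamma\in\{\gamma_1,\gamma_2\}$ such that $a-\lambda$ has at most one zero inside $\gamma$, counting multiplicity, and*
$$|a(t)-\lambda|\ge c\,(|a(t)|+|\lambda|)\qquad(t\in\gamma).\tag{2.4}$$

*In particular, every $f\in\mathcal F$ satisfies (i)–(ii).*

*Proof.* (a) For $f=f_*$, both $f$ and
$$t(1-t)a'/a=-1+(1-\alpha)t+t(1-t)f'/f$$
are continuous on $\Delta_{4\kappa}$ and have no zero in $\overline{\mathbb D}$. So they are bounded away from zero on $\Delta_{4\kappa}$ when $\kappa$ is small, and this persists on $\mathcal F$ when $\eta$ is small. Cauchy's estimate on disks of radius $c|t(1-t)|$ bounds $a''$.

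(b) Near $t=1$, regard $a_*(e^{-\zeta})$ as a function of $\zeta^\alpha$. For small $\kappa$ this variable ranges over a convex sector, and the derivative tends to $f_*(1)\ne0$ at the vertex. Thus $a_*$ is one-to-one near $1$ in $\Delta$. It is locally one-to-one at the other points of $\overline{\mathbb D}$, and one-to-one on $\overline{\mathbb D}$. By compactness it is one-to-one on $\Delta$ for small $\kappa$.

The curves $a_*(\gamma_1)$ and $a_*(\gamma_2)$ therefore meet only at $0$. They approach $0$ in the four distinct directions $\arg f_*(1)\pm\alpha(\frac\pi2+\arctan j\kappa)$, $j=1,2$. Hence $|u-v|\ge c(|u|+|v|)$ for $u\in a_*(\gamma_1)$ and $v\in a_*(\gamma_2)$. By the triangle inequality, (2.4) holds for $a_*$ on at least one of the two contours, with a smaller $c$. Finally $|a-a_*|\le C\eta|a_*|$. So (2.4) passes to $a$, and Rouché's theorem for $t(a-\lambda)$ preserves the number of zeros. ∎

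For every $\sigma>0$, (2.2) and Cauchy's formula on $e^{-\sigma}\gamma_1$ give
$$|a|\ge c\sigma^\alpha\ \text{ on }e^{-\sigma}\Delta,\qquad |[t^{n+1}]u|\le\frac{Ce^{2n\sigma}}n\sup_{e^{-\sigma}\Delta}|u|,\tag{2.5}$$
for any $u$ analytic on $e^{-\sigma}\Delta$. The next lemma is a form of the scaling limit in [4] that is uniform over our class.

**Lemma 2.4.** *Uniformly for $f\in\mathcal F$ and bounded $y$,*
$$n^{1-\alpha}\beta_n(yn^{-\alpha})\longrightarrow f(1)^{-1}E\big(y/f(1)\big).$$

*Proof.* Fix $r\in\{-1,1,2,\dots\}$. On $e^{-1/n}\gamma_1$ we have $a^{-r}=f(1)^{-r}(1-t)^{-\alpha r}+O(|1-t|^{1-\alpha r})$. Integration over that curve gives
$$[t^{n+1}]a^{-r}=\frac{n^{\alpha r-1}}{f(1)^r\Gamma(\alpha r)}+O(n^{\alpha r-2}).\tag{2.6}$$
The left side in the lemma equals $\sum_{r\ge1}y^{r-1}n^{1-\alpha r}[t^{n+1}]a^{-r}$. By (2.5) with $\sigma=K/n$, its $r$th term is at most $Ce^{2K}|y|^{r-1}(cK^\alpha)^{-r}$. Take $K$ large and use dominated convergence. ∎

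By Lemmas 2.2 and 2.4, for $n\ge n_0$ exactly one eigenvalue $\lambda$ of $T_n(a_f)$ has $n^\alpha\lambda$ in a small fixed disk about $f(1)\mu$. This is $\lambda_n^\mu(f)$. It depends continuously on $f$ and has modulus $\asymp n^{-\alpha}$.

### 2.2. A relative perturbation bound

**Theorem 2.5.** *Let $f,\tilde f\in\mathcal F$ and $n\ge n_0$. The eigenvalues $\lambda_j$ of $T_n(a_f)$ and $\tilde\lambda_j$ of $T_n(a_{\tilde f})$ are simple and nonzero. When paired by continuation along the segment from $f$ to $\tilde f$, they satisfy*
$$\max_j\Big|\log\frac{\tilde\lambda_j}{\lambda_j}\Big|\le Ce^{C_1n\sigma}\sup_{e^{-\sigma}\Delta}|\tilde f-f|\qquad\text{for every }\sigma\ge\frac1n.$$

*Proof.* Let $a=a_f$ and let $\lambda$ be an eigenvalue of $T_n(a)$, so that $|\lambda|\le\max_{\mathbb T}|a|\le C$. Put
$$J\equiv n|\lambda|^{1/\alpha},\qquad B\equiv|\lambda|^{-2}n^{-1-\alpha}=n^{\alpha-1}J^{-2\alpha}.$$
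The derivative of $\beta_n(\lambda)$ with respect to $f$ in a direction $g$ is $-\mathcal L(g)$, where
$$\mathcal L(g)\equiv[t^{n+1}]\frac{a\,g}{f\,(a-\lambda)^2}.\tag{2.7}$$
With $\varrho\equiv\sup_{e^{-\sigma}\Delta}|g|$, we will prove, uniformly on $\mathcal F$,
$$J\ge c,\qquad|\lambda\beta_n'(\lambda)|\ge cBJ,\tag{2.8}$$
$$|\mathcal L(g)|\le Ce^{C_1n\sigma}BJ\varrho.\tag{2.9}$$
These imply the theorem. Indeed, $\mathcal F$ is convex, the eigenvalues stay simple along the segment, and their logarithmic derivatives are $\mathcal L(\tilde f-f)/(\lambda\beta_n'(\lambda))$.

*Proof of (2.8).* In any fixed range $J\le J_0$, this follows for large $n$ from Lemmas 2.2 and 2.4. Let $J>J_0$, with $J_0$ large. Take $\gamma$ from Lemma 2.3 and put
$$H_p\equiv\frac1{2\pi i}\int_\gamma\frac{t^{-n-2}\,dt}{(a-\lambda)^p},\qquad p=1,2.$$
By (2.4), on $\gamma$ we have
$$\frac1{a-\lambda}=-\frac1\lambda-\frac a{\lambda^2}+O\Big(\frac{|a|^2}{|\lambda|^3}\Big),\qquad \frac1{(a-\lambda)^2}=\frac1{\lambda^2}+O\Big(\frac{|a|}{|\lambda|^3}\Big).$$
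Constants integrate to zero. So (2.3) gives $H_1=-a_{n+1}\lambda^{-2}+O(BJ^{-\alpha})$ and $|H_2|\le CB/|\lambda|$. By (2.6) with $r=-1$, we get $|H_1|\asymp B$.

Since $\beta_n(\lambda)=0\ne H_1$, the function $a-\lambda$ has a zero $t_\lambda$ inside $\gamma$, and $H_1=t_\lambda^{-n-2}/a'(t_\lambda)$. Lemma 2.3(a) now gives
$$|t_\lambda|\asymp1,\quad|1-t_\lambda|\asymp\frac Jn,\quad|a'(t_\lambda)|\asymp\frac{n|\lambda|}J,\quad|t_\lambda|^{-n-2}\asymp B|a'(t_\lambda)|.\tag{2.10}$$
The residue theorem for $H_2$ yields
$$\beta_n'(\lambda)=H_2+\frac{H_1}{a'(t_\lambda)}\Big(\frac{n+2}{t_\lambda}+\frac{a''(t_\lambda)}{a'(t_\lambda)}\Big).$$
Here $|a''/a'|\le Cn/J$, so the second summand has modulus $\asymp BJ/|\lambda|$ and dominates $H_2$. This proves (2.8).

*Proof of (2.9).* Let $K>J_0$ be a large constant, and suppose first that $J\ge Kn\sigma$. For $t\in\gamma$ and $0\le\sigma'\le\sigma$, Lemma 2.3(a) and (2.2) give
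$$|a(e^{-\sigma'}t)-a(t)|\le C\sigma^\alpha\le CK^{-\alpha}|\lambda|.$$
So (2.4) persists on all the curves $e^{-\sigma'}\gamma$, and $t_\lambda$ lies inside $e^{-\sigma}\gamma$. With $h(t)\equiv t^{-n-3}(1-t)^\alpha g(t)$,
$$\mathcal L(g)=\frac1{2\pi i}\int_{e^{-\sigma}\gamma}\frac{h\,dt}{(a-\lambda)^2}-\Big(\frac{h'}{a'^2}-\frac{ha''}{a'^3}\Big)(t_\lambda).$$
By (2.2) and (2.3), the integral is at most
$$Ce^{2n\sigma}\varrho\,|\lambda|^{-2}\big(n^{-1-\alpha}+\sigma^\alpha n^{-1}\big)\le Ce^{3n\sigma}B\varrho.$$
The point $e^\sigma t_\lambda$ lies in $\Delta_{2\kappa}$, at distance at least $cJ/n-C\sigma\ge1/n$ from $1$. Hence a disk of radius $c/n$ about $t_\lambda$ lies in $e^{-\sigma}\Delta$, and $|g'(t_\lambda)|\le Cn\varrho$. By (2.10), the residue is at most
$$Cn|t_\lambda|^{-n-2}|\lambda|\,|a'(t_\lambda)|^{-2}\varrho\le CBJ\varrho.$$

Suppose next that $J<Kn\sigma$. By (2.5), for a large constant $K'$ we have $|a|\ge2|\lambda|$ and $|a|\ge cn^{-\alpha}$ on $e^{-K'\sigma}\Delta$. The second part of (2.5) gives $|\mathcal L(g)|\le Ce^{2K'n\sigma}n^{\alpha-1}\varrho$. Since $c\le J<Kn\sigma$, we have $BJ\ge cn^{\alpha-1}/(n\sigma)$, and (2.9) follows. ∎

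**Corollary 2.6.** *Let $f,\tilde f\in\mathcal F$, $n\ge n_0$, and $0<L\le n^2$. Suppose that*
$$|\tilde f-f|\le\varepsilon_1e^{-c_1\sqrt{L|1-t|}}+\varepsilon_2\quad\text{on }\Delta.$$
*Then, for every $\vartheta>0$ that is small enough in terms of $c_1$,*
$$\max_j|\log(\tilde\lambda_j/\lambda_j)|\le C\big(\varepsilon_1e^{-\vartheta L/n}+\varepsilon_2e^{\vartheta L/n}\big).$$

*Proof.* Take $\sigma=1/n+\vartheta L/(C_1n^2)\le2$, so that $e^{C_1n\sigma}=Ce^{\vartheta L/n}$. On $e^{-\sigma}\Delta$, (2.2) gives $c_1\sqrt{L|1-t|}\ge cc_1\sqrt\vartheta\,L/n\ge2\vartheta L/n$. ∎

We will apply this to repeated primitives,
$$I^kh(t)\equiv\frac{t^k}{(k-1)!}\int_0^1(1-x)^{k-1}h(xt)\,dx.$$
For fixed $k$, (2.2) shows that
$$|h|\le e^{-c\sqrt{L|1-t|}}\ \text{ on }\Delta\quad\Longrightarrow\quad|I^kh|\le CL^{-k}e^{-c'\sqrt{L|1-t|}}\ \text{ on }\Delta.\tag{2.11}$$

### 2.3. The lower bound

We construct a perturbation that is almost invisible at sizes well below $M^2$ but moves an extreme eigenvalue at size $n$.

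**Proposition 2.7.** *Fix a zero $\mu$ of $E$. For all integers $M\ge M_0$ and $n\ge M+s$ there is $f\in\mathcal F$ with the following properties.*

*(a) $T_m(a_f)=T_m(a_*)$ for $m<M+s$. For all other $m$, the paired eigenvalues of these two matrices satisfy*
$$\max_j|\log(\tilde\lambda_j/\lambda_j)|\le CM^{-2s}e^{-cM^2/m}.$$

*(b) The distance from $\lambda_n^\mu(f_*)$ to the spectrum of $T_n(a_f)$ is at least $cn^{-\alpha}M^{-2s}e^{-CM^2/n}$.*

*Proof.* Put
$$w(t)\equiv\frac{1-\sqrt{1-t}}{1+\sqrt{1-t}},\qquad g_M\equiv I^s(w^M),\qquad u\equiv f_*^2g_M.$$
We have $|w|<1$ on $\Omega$ and $|w|\le e^{-c\sqrt{|1-t|}}$ on $\Delta$. Thus $\|g_M\|_s\le R^s$, and $f_*+\xi u\in\mathcal F$ for $|\xi|\le\xi_0$, with $\xi_0>0$ independent of $M$. Also $u=O(t^{M+s})$, while $T_m$ involves only the coefficients of $f$ of order at most $m$. Together with (2.11) and Corollary 2.6 for $L=M^2$, this proves (a) for every such $\xi$.

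Let $\lambda=\lambda_n^\mu(f_*)$, and let $\mathcal L$ be the functional (2.7) at $f_*$. We first prove
$$|\mathcal L(u)|\ge cn^{\alpha-1}M^{-2s}e^{-CM^2/n}\tag{2.12}$$
in two ranges of $M^2/n$.

*The range $M^2\le x_0n$, with $x_0$ small.* Since $w^M\ge c$ on $[1-M^{-2},1]$ and $w\ge0$ on $[0,1]$, we have $g_M(1)\ge cM^{-2s}$. By (2.11), $(f_*g_M)'=O(M^{2-2s})$ on $\Delta$. Hence
$$u/f_*=f_*(1)g_M(1)+O(M^{2-2s}|1-t|)\quad\text{on }\Delta.$$
Now $\mathcal L(f_*)=\beta_n(\lambda)+\lambda\beta_n'(\lambda)=\lambda\beta_n'(\lambda)$, whose modulus is at least $cn^{\alpha-1}$ by (2.8). Integrate the remainder over $e^{-K/n}\gamma_1$, with $K$ so large that $|a_*|\ge2|\lambda|$ on and inside this curve. Its contribution is $O(M^{2-2s}n^{\alpha-2})$. Therefore
$$|\mathcal L(u)|\ge n^{\alpha-1}M^{-2s}(c-CM^2/n),$$
which gives (2.12) for small $x_0$.

*The range $M^2\ge X_0n$, with $X_0$ large.* Write $v\equiv(1-t)^{-\alpha}g_M=\sum v_mt^m$. Then
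$$\mathcal L(u)=[t^n]\,v\,(1-\lambda/a_*)^{-2}.$$
Lagrange inversion in $t=4w/(1+w)^2$ gives the nonzero coefficients of $g_M$:
$$G_m\equiv[t^{m+s}]g_M=\frac{m!}{(m+s)!}\,\frac Mm\,4^{-m}\binom{2m}{m-M}>0\qquad(m\ge M).$$
Given $K$, a large enough $X_0$ ensures, for $M<m\le n$,
$$\frac{G_m}{G_{m-1}}=\frac{(m-1)(m-\frac12)}{m(m+s)}\cdot\frac{m^2}{m^2-M^2}\ge\exp\Big(\frac{M^2}{m^2}-\frac Cm\Big)\ge e^{K/n}.$$
The coefficients of $(1-t)^{-\alpha}$ are positive, so $0\le v_{n-k}\le e^{-Kk/n}v_n$ for $0\le k\le n$. By (2.6),
$$\sum_{k\ge1}\big|[t^k](\lambda/a_*)\big|\,e^{-Kk/n}\le Cn^{-\alpha}\sum_{k\ge1}k^{\alpha-1}e^{-Kk/n}\le CK^{-\alpha}.$$
Choose $K$ to make this at most $1/10$. Expanding $(1-\lambda/a_*)^{-2}$ in powers of $\lambda/a_*$, we get $|\mathcal L(u)-v_n|\le v_n/2$.

Stirling's formula gives $4^{-m}\binom{2m}{m-M}\ge cm^{-1/2}e^{-2M^2/m}$. Since $n\le M^2$, it follows that
$$G_m\ge cn^{-1}M^{-2s}e^{-2M^2/m}\qquad(M\le m\le n).$$
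If $n\ge4M$, keep in $v_n$ the terms with $n/2\le m\le n-s$. The corresponding coefficients of $(1-t)^{-\alpha}$ sum to at least $cn^\alpha$, and (2.12) follows. If $n<4M$, it follows from $v_n\ge G_{n-s}$ and $n^\alpha\le e^n\le e^{16M^2/n}$.

*Conclusion.* If $x_0n<M^2<X_0n$, replace $M$ by $\lceil\sqrt{X_0n}\,\rceil\in[M,CM]$. This preserves (a) and the condition $n\ge M+s$, and changes only the constants in (b). So we may assume (2.12).

The value of $\beta_n(\lambda)$ for the function $f_*+\xi u$ is a polynomial in $\xi$, with derivative $-\mathcal L(u)$ at $0$. By Cauchy's inequality, its modulus is at least $\xi_0|\mathcal L(u)|$ for some $|\xi|=\xi_0$. Let $f$ correspond to this $\xi$. By Lemma 2.4, its polynomial $\beta_n$ satisfies $|\beta_n'|\le Cn^{2\alpha-1}$ in the disk of radius $2|\lambda|$ about $0$. So the zeros of $\beta_n$ are at distance at least $\min\{|\lambda|,\,cn^{1-2\alpha}|\mathcal L(u)|\}$ from $\lambda$. This is (b). ∎

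*Proof of the lower bound in Theorem 2.1.* Apply the proposition with
$$M=\min\{N+1-s,\ \lceil K\sqrt{Nd}\,\rceil\},$$
where $K$ is a large constant. Then $M^2\asymp L$ and $n\ge M+s$. By (a), the spectra for $f$ and $f_*$ at each size $m\le N$ either coincide or differ relatively by at most $Ce^{-cK^2d}<e^{-d}$. So the exact spectra for $f_*$ are $(N,d)$-data for both functions.

Suppose that an algorithm has error $\varepsilon\le\frac12$ for both. One of its outputs is then within $\varepsilon|\lambda|$ of $\lambda=\lambda_n^\mu(f_*)$, and within $\varepsilon|\lambda'|$ of an eigenvalue $\lambda'$ of $T_n(a_f)$. Hence $|\lambda'|\le3|\lambda|$ and $|\lambda-\lambda'|\le4\varepsilon|\lambda|$. By (b), $\varepsilon\ge cL^{-s}e^{-CL/n}$. ∎

**Remark 2.8.** This proof involves finitely many matrices. By continuity, $g_M(t)$ may be replaced with $g_M(rt)$, where $r<1$ is close to $1$. For $f_*=1$ both functions are then analytic in a neighborhood of $\overline{\mathbb D}$, so they satisfy the hypotheses of both Section 1 and Section 3 of [5].

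### 2.4. The upper bound

*Proof of the upper bound in Theorem 2.1.* The algorithm selects any $\tilde f\in\mathcal F$ compatible with the data and returns the spectrum of $T_n(a_{\tilde f})$. Let $f$ be the true function, $g\equiv\tilde f-f$, and $D\equiv\min\{N,d\}$. We take $N_0$ so large that $D\ge C_0\log N$.

Multiplying the eigenvalues, we see that the determinants for $f$ and $\tilde f$ agree within relative error $CNe^{-d}$ at each size $m\le N$. The coefficients of $1/b$ are bounded by (2.3). So (2.1) at $\lambda=0$, together with $f(0)=\tilde f(0)$, gives
$$\big|[t^m](1/b-1/\tilde b)\big|\le CNe^{-d}\qquad(m\le N).$$
Since $g=(1/b-1/\tilde b)\,b\tilde f$ and $b\tilde f$ has bounded coefficients, $|[t^m]g|\le CN^2e^{-d}$ for $m\le N$.

Let $h\equiv g^{(s)}$, so that $|h|\le2\eta\le1$ on $\Omega$, and put $\rho\equiv D/(2N)\le\frac12$. Splitting the Taylor series at degree $N-s$, we find for large $C_0$
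$$|h(t)|\le CN^{s+3}e^{-d}+\rho^{-1}(1-\rho)^{N-s}\le e^{-D/4}\qquad(0\le t\le1-\rho).\tag{2.13}$$

We now propagate this estimate to $\Delta$. With the Koebe function $k(z)=z/(1+z)^2$, the map
$$\phi(t)\equiv\sqrt{1-\frac{k(t/R)}{k(1/R)}}=\frac{\sqrt{(1-t)(R^2-t)}}{R+t}$$
sends $\Omega$ conformally onto the right half-plane. On $\Delta$ we have $|\phi|\asymp\operatorname{Re}\phi\asymp|1-t|^{1/2}$. The image of $[0,1-\rho]$ is $[x_1,1]$, where $x_1\asymp\sqrt\rho$ and $x_1\le q\equiv\phi(\frac12)<1$.

Let $\omega$ be the harmonic measure of the slit $[q,1]$ in the right half-plane. By positivity and Hopf's lemma, $\omega(z)\ge c\operatorname{Re}z$ on each bounded part of the half-plane. For $t\in\Delta\setminus\{1\}$ put
$$x\equiv\min\big\{1,\max\{x_1/q,|\phi(t)|\}\big\}.$$
Then $[qx,x]\subset[x_1,1]$ and $|\phi(t)|/x\le C$. The two-constants theorem and (2.13) give
$$\log|h(t)|\le-\frac D4\,\omega\Big(\frac{\phi(t)}x\Big)\le-cD\min\Big\{1,\sqrt{|1-t|/\rho}\Big\}.$$
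Note that $D^2/\rho=2L$. The function $g$ is $I^sh$ plus its Taylor polynomial of degree $s-1$, so (2.11) yields
$$|g|\le CL^{-s}e^{-c\sqrt{L|1-t|}}+Ce^{-cD}\quad\text{on }\Delta,$$
with $c$ independent of $C_0$. Apply Corollary 2.6 with $\vartheta\le c/4$. Since $L/n\le D$ and $L\le N^2$, the second term contributes at most
$$Ce^{-cD/2}e^{-\vartheta L/n}\le CL^{-s}e^{-\vartheta L/n}$$
when $C_0$ is large. This completes the proof. ∎

## 3. Extreme eigenvalues

Keep the hypotheses on $\mathcal F$ from Theorem 2.1, fix a zero $\mu$ of $E$, and put $y_m(f)\equiv m^\alpha\lambda_m^\mu(f)$. The algorithm of [5, §3] interpolates $(m+1)^\alpha\lambda_m^\mu$ by a polynomial in $1/(m+1)$ at the sizes $m=n_1,2n_1,\dots,kn_1=N$. For $n>N$ its prediction of $y_n$ is a linear combination of the $y_m$, with weights bounded in terms of $k$ alone. This stability limits its accuracy.

**Theorem 3.1.** *Let $\Psi:\mathbb C^{N-n_0+1}\to\mathbb C$ be Lipschitz in the maximum norm, with constant at most $\Lambda$, where $\Lambda\ge2$. If $N\ge N_0$ and $n\ge CN\log\Lambda$, then*
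$$\sup_{f\in\mathcal F}\Big|\frac{\Psi\big(y_{n_0}(f),\dots,y_N(f)\big)}{y_n(f)}-1\Big|\ge c\,(N\log\Lambda)^{-s}.$$

*Proof.* Take $f$ from Proposition 2.7 with $M=\lceil\sqrt{KN\log\Lambda}\,\rceil$ and $n\ge M^2$. The pairing in Theorem 2.5 sends $\lambda_m^\mu(f_*)$ to $\lambda_m^\mu(f)$. By (a), the values of $\Psi$ for $f$ and $f_*$ differ by at most $CM^{-2s}\Lambda^{1-cK}$. By (b), $|y_n(f)-y_n(f_*)|\ge cM^{-2s}$. For a large constant $K$ the first difference is at most half the second, so one of the two errors is at least $cM^{-2s}$. ∎

Thus, with any fixed number of levels and exact data, the extreme algorithm of [5] has worst-case error at least $cN^{-s}$ on $\mathcal F$ for large $n$. A scheme with error $O(N^{-2s})$ and Lipschitz constant at most $\Lambda$ for all large $n$ must have $\Lambda\ge e^{cN}$.

For the infinitely smooth class of [5, §1], no prescribed rate faster than all powers of $N$ is attainable, even with a constant depending on the symbol.

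**Corollary 3.2.** *Let $\varepsilon_N>0$ satisfy $N^k\varepsilon_N\to0$ for every $k$. Suppose that an algorithm using exact data is given for each pair $N<n$. Then there is a single $f\in C^\infty(\overline{\mathbb D})$, satisfying (i)–(ii) with $s=1$, such that for infinitely many $N$ the error exceeds $\varepsilon_N$ for infinitely many $n$.*

*Proof.* Take $s=1$ and $f_*=1$. For $k\ge1$ put $u_k(t)\equiv\eta(2R)^{-k}(I^kw^{N_k})(r_kt)$, with $r_k<1$ so close to $1$ that $u_k(1)$ has exact order $N_k^{-2k}$ for fixed $k$. Then $\|u_k\|_k\le\eta2^{-k}$. Let $N_k$ increase so fast that
$$10\,\varepsilon_{N_k}<u_k(1),\qquad u_{k+1}(1)\le u_k(1)/10.$$
Every $f=1+\sum\delta_ku_k$ with $\delta_k\in\{0,1\}$ lies in $\mathcal F\cap C^\infty(\overline{\mathbb D})$. Its data up to size $N_k$ depend only on $\delta_1,\dots,\delta_{k-1}$.

Let $\mu_1$ be a zero of $E$ of least modulus. From the outputs for these data, form $z_k\equiv\limsup_nn^\alpha\min_j|\hat\lambda_j|/|\mu_1|$. Choose $\delta_k$ so that the $k$th partial sum of $f(1)$ differs from $z_k$ by at least $u_k(1)/2$. Then $|f(1)-z_k|>u_k(1)/3>3\varepsilon_{N_k}$. If the error were at most $\varepsilon_{N_k}$ for all large $n$, Lemma 2.4 would give $|f(1)-z_k|\le2\varepsilon_{N_k}$. ∎

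### 3.1. Algorithm

The upper bound in Theorem 2.1 says nothing about cost. For an extreme eigenvalue it is attained by the following linear scheme. Put $p\equiv s+2$ and choose an integer $k$ with $1\le k\le N/(2p)$.

**Precomputing.** Let $q\equiv\lfloor N/(2pk)\rfloor$ and
$$S\equiv\{N,\,N-q,\,\dots,\,N-(pk-1)q\}\subset[N/2,N].$$
For $m\in S$, compute an approximation $\hat\lambda_m$ of $\lambda_m^\mu(f)$ with relative error at most $e^{-d}$. Split $S$ into blocks $S_1,\dots,S_p$ of $k$ elements each, and tabulate the residues of
$$Q(z)\equiv\prod_{r=1}^p\frac{z\,(\Pi_r(z)-1)}{Nk},\qquad \Pi_r(z)\equiv\prod_{m\in S_r}\frac{z+m}{z-m}.$$

**Extrapolation.** For $n>N$ return
$$\hat\lambda_n\equiv\sum_{m\in S}W_m\Big(\frac mn\Big)^{\alpha}\hat\lambda_m,\qquad W_m\equiv\frac{n\operatorname{Res}_{z=m}Q}{m(n-m)\,Q(n)}.\tag{3.1}$$
This takes $O(k)$ operations for any $n$. For $k=1$ it is polynomial extrapolation in $1/m$.

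**Theorem 3.3.** *There is $c_0>0$ such that, for $f\in\mathcal F$, $n>N\ge N_0$, and $1\le k\le c_0N$,*
$$\Big|\frac{\hat\lambda_n}{\lambda_n^\mu(f)}-1\Big|\le C(Nk)^{-s}e^{-Nk/n}+NC^ke^{-d}.$$
*In particular, if $c_0$ is small and $d\ge C_0\log N$ with $C_0$ large, the choice $k=\lfloor c_0\min\{N,d\}\rfloor$ attains the upper bound of Theorem 2.1 for $\lambda_n^\mu(f)$.*

The proof treats the size as a complex variable.

**Lemma 3.4.** *There is $m_0$ with the following property. For each $f\in\mathcal F$ there are a function $G$, analytic for $\operatorname{Re}z\ge m_0$, and a polynomial $P$ of degree less than $s$, such that*
$$|y_m(f)-G(m)|\le Ce^{-cm}\quad(m\ge m_0),\qquad|G(z)-P(1/z)|\le C\frac{|z|^{1-s}}{\operatorname{Re}z}.$$

*Proof.* Choose a small $\epsilon>0$ such that $|f|\ge c$ on $\Omega\cap\{|t|\le e^{3\epsilon}\}$ for all $f\in\mathcal F$. Write $1/a(e^{-\zeta})=\zeta^{-\alpha}U(\zeta)$. In the disk $|\zeta|<3\epsilon$, slit along the negative axis, $U$ has bounded derivatives up to order $s$, and $U(0)=1/f(1)$.

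Let $y$ range over a fixed disk containing all the points $f(1)\mu$ well inside it, and let $K$ be a large constant. Let $\mathcal H$ be the Hankel contour formed by the circle $|\zeta|=K/|z|$ and the two banks of $(-\infty,-K/|z|]$. Take a smooth cutoff $\chi$ equal to $1$ on $[0,\epsilon]$ and to $0$ on $[2\epsilon,\infty)$. For large $\operatorname{Re}z$ define
$$\Phi(z,y)\equiv\frac{z^{1-\alpha}}{2\pi i}\int_{\mathcal H}\frac{e^{(z+1)\zeta}\,\chi(|\zeta|)}{a(e^{-\zeta})-yz^{-\alpha}}\,d\zeta.$$
For $|\zeta|\ge K/|z|$, $|\operatorname{Im}\zeta|\le\pi$, and $\operatorname{Re}\zeta\ge-2\epsilon$, we have $|a(e^{-\zeta})|\ge2|yz^{-\alpha}|$. So the radius of the circle can be frozen locally, and $\Phi$ is analytic. For the same reason, Cauchy's formula for (2.1) can be deformed to a keyhole contour with outer circle $|t|=e^{2\epsilon}$. This gives
$$m^{1-\alpha}\beta_m(ym^{-\alpha})=\Phi(m,y)+O(e^{-cm}).\tag{3.2}$$

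Expanding the denominator,
$$\Phi(z,y)=\sum_{r\ge1}\frac{y^{r-1}z^{1-\alpha r}}{2\pi i}\int_{\mathcal H}e^{z\zeta}\zeta^{-\alpha r}\,e^\zeta\chi U^r\,d\zeta.$$
Write $e^\zeta\chi U^r=\sum_{l<s}p_{r,l}\zeta^l+V_r$, where the sum is the Taylor polynomial at $0$. Then $|p_{r,l}|\le C^r$, and $|V_r^{(l)}|\le C^r|\zeta|^{s-l}$ along $\mathcal H$ for $l\le s$ (almost everywhere when $l=s$). Here $C$ is independent of $K$.

Integrating by parts $s$ times, the contribution of $V_r$ to the $r$th term is at most
$$|y|^{r-1}(CK^{-\alpha})^r\,|z|^{1-s}\Big(\frac2{\operatorname{Re}z}+\frac{2\pi Ke^K}{|z|}\Big).$$
These bounds are summable for large $K$. Hankel's formula evaluates the polynomial part, so
$$\Phi(z,y)=\Phi_0(1/z,y)+O\Big(\frac{|z|^{1-s}}{\operatorname{Re}z}\Big),\qquad\Phi_0(h,y)\equiv\sum_{r\ge1}\sum_{l<s}\frac{p_{r,l}\,h^ly^{r-1}}{\Gamma(\alpha r-l)}.$$
The function $\Phi_0$ is entire, and locally bounded uniformly in $f$. Also $\Phi_0(0,y)=f(1)^{-1}E(y/f(1))$ has a simple zero at $f(1)\mu$. This zero continues to a bounded analytic zero $Y(h)$ for $|h|\le c$.

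For large $m_0$, Rouché's theorem gives a unique nearby zero $G(z)$ of $\Phi(z,\cdot)$. It is analytic in $z$, and $|G(z)-Y(1/z)|\le C|z|^{1-s}/\operatorname{Re}z$. Let $P$ be the Taylor polynomial of $Y$ of degree $s-1$. The first estimate follows in the same way from (3.2). ∎

*Proof of Theorem 3.3.* In this proof let $L\equiv Nk\le N^2$. The kernel
$$\mathcal K(z)\equiv\frac{n\,Q(z)}{Q(n)\,z(z-n)}$$
has residue $1$ at $n$ and residue $-W_m$ at each $m\in S$. It has no other poles, vanishes to order at least $p-1$ at $0$, and is $O(z^{-2})$ at infinity. Hence the residues of $\mathcal K(z)P(1/z)$ sum to zero, and
$$G(n)-\sum_{m\in S}W_mG(m)=\frac1{2\pi i}\int_\ell\mathcal K(z)\big(G(z)-P(1/z)\big)\,dz.\tag{3.3}$$
Here $\ell$ is the curve $z=x+iy$, $x=m_0+\min\{|y|,y^2/L\}$, oriented downward.

For large $N$, every $z\in\ell$ and every real $u\ge N/2$ satisfy $|z-u|\ge c(|z|+u)$. Therefore, on $\ell$,
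$$\log|\Pi_r(z)|\le\sum_{m\in S_r}\frac{2xm}{|z-m|^2}\le\frac{CL(m_0+y^2/L)}{N^2+y^2}\le C.$$
For $|z|\ge L$ we also have
$$|\Pi_r(z)-1|\le\exp\Big(\sum_{m\in S_r}\frac{2m}{|z-m|}\Big)-1\le \frac{CL}{|z|}.$$
Thus $|Q(z)|\le C\min\{1,|z|/L\}^p$ on $\ell$. Moreover $|z|/x\le C\max\{1,L/|z|\}$ there.

At the target size, $\Pi_r(n)\ge e^{L/n}$. Since $(e^v-1)/v\ge e^{v/2}$ for $v>0$, we get $Q(n)\ge e^{L/n}$. As $p-1=s+1$, the modulus of (3.3) is at most
$$Ce^{-L/n}\int_\ell\min\{1,|z|/L\}^{s+1}|z|^{-s-1}\,|dz|\le CL^{-s}e^{-L/n}.$$

It remains to bound the weights. Since $q\ge N/(4pk)$, for $m=N-jq$ we have
$$|\operatorname{Res}_{z=m}Q|\le CN\prod_{m'\in S\setminus\{m\}}\frac{2N}{|m-m'|}\le CN\frac{(8pk)^{pk-1}}{j!\,(pk-1-j)!}\le NC^k.$$
So $\sum|W_m|\le C^kn/(n-N)\le NC^k$, after enlarging $C$. Replacing $G(m)$ by $m^\alpha\hat\lambda_m$, and $G(n)$ by $y_n(f)$, therefore costs at most $NC^k(e^{-cN}+e^{-d})$. For small $c_0$, the term $NC^ke^{-cN}$ is at most $CL^{-s}e^{-L/n}$, because $L/n\le k\le c_0N$. Dividing by $|y_n(f)|\asymp1$ proves the estimate.

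For the stated choice of $k$, we have $NC^ke^{-d}\le L^{-s}e^{-k}\le L^{-s}e^{-L/n}$, which proves the last assertion. ∎

## 4. Future work

The two constants in the exponents of Theorem 2.1 are different. It would be interesting to find the exact decay rate in the range $N\ll n\ll N^2$, together with its dependence on $R$.

Our explicit scheme treats a fixed extreme eigenvalue, with constants depending on $\mu$, and we have not tested it numerically. A scheme of comparable cost that attains Theorem 2.1 for the whole spectrum is still to be found. We have also not treated $1<\alpha<2$, where the proof of Lemma 2.2 does not apply.
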